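# Hadamard matrices attaining the lower bound on variation with respect to perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract** Kůrková proved that a shallow signum perceptron network computing the function induced by an $n\times n$ Hadamard matrix on a square domain, in any dimension, has output weights of $l_1$-norm $\Omega(\sqrt n/\log n)$. It is shown that this bound is optimal up to a constant factor. For every sufficiently large power of two $n$, a Hadamard matrix of order $n$ and a square domain in $\{0,1\}^d$, $d=O(\log^3 n)$, are constructed for which exact computation is possible with $l_1$-norm $O(\sqrt n/\log n)$. On the full Boolean cube $\{0,1\}^k\times\{0,1\}^k$, Hadamard matrices computable with $l_1$-norm $O(2^{k/2}/\sqrt k)$ are obtained. Hence a lower bound of order $\sqrt n$ fails on the cube too, although a gap of $\sqrt k$ remains there.

**Keywords** Shallow networks · Signum perceptrons · Variational norms · Hadamard matrices · Bent functions

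## 1 Introduction

A network with one hidden layer of perceptrons can compute every function on a finite domain, but the computation may be expensive. A standard measure of its cost is the $l_1$-norm of the output weights. The least cost of a function is its *variation* with respect to perceptrons [2, 11]. Almost all binary-valued functions on a large domain have large variation [14], while concrete examples are harder to find.

Kůrková [12, Theorem 5] obtained such examples from Hadamard matrices. She derived the lower bound $\sqrt n/\lceil\log_2 n\rceil$ on the variation of a function induced by a Hadamard matrix of order $n$ on a product of two $n$-point sets. The bound depends neither on the matrix nor on the dimension or the position of the points. She later treated pseudo-noise sequences as well [13]. In circuit complexity, related lower bounds are known for the Sylvester–Hadamard matrix [6, 7], as are upper bounds on the sizes of threshold circuits computing it [1].

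The factor $\sqrt n$ comes from Lindsey's lemma on submatrices of Hadamard matrices. The logarithm is lost when the staircase pattern of a perceptron is cut into rectangles, and so it might be suspected to be an artefact of the proof.

A similar logarithm is known to be necessary for the triangular projection [15], for the discrepancy of the greater-than matrix [19], and in the Menshov–Rademacher inequality for orthogonal series [18], even for $\pm1$-valued systems [10]. Karagulyan [9] and Lewko [16] showed that it is attained in $L^2$ by rearranged trigonometric and Walsh systems, respectively. On sets of fixed positive measure, the Walsh constructions of [3, 16] give $\sqrt{\log n}$. Results of this kind exhibit one staircase that correlates well with a suitably weighted orthogonal matrix. An upper bound on variation requires more: a single Hadamard matrix must correlate well with some perceptron under *every* weighting of its entries.

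In this paper, we show that the whole logarithm is necessary. For every large $n=2^k$, we construct a Hadamard matrix whose variation on a square domain of dimension $O(k^3)$ is $\Theta(\sqrt n/\log n)$. On the Boolean cube of dimension $2k$, where the lower bound is of order $2^{k/2}/k$ [12, Corollary 3], we construct Hadamard matrices with variation $O(2^{k/2}/\sqrt k)$. The matrices are explicit; probability is used only to describe linear combinations.

The main step is the construction of a partition of a cube of dimension $O(L)$ into $L$ parts, all of which are generated at once by averaging chains of subcubes. We combine it with several known tools: the bent functions of Maiorana–McFarland [17] and Dillon [5], a secondary construction of bent functions due to Carlet (see [4]), and the merging of several linear equations into one, familiar from exact threshold circuits [8].

Section 2 fixes notation and recalls the lower bound. Section 3 describes functions of bounded variation used as building blocks, and Section 4 constructs the partition. Section 5 treats Boolean cubes. Section 6 proves that the lower bound is tight, and Section 7 discusses what remains open. The main text gives the statements and the ideas, and the Appendix contains the detailed proofs.

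## 2 Preliminaries

Logarithms are to base 2. The letters $c,C$, possibly with subscripts, denote positive absolute constants in estimates, and $[\cdot]$ is the indicator of a condition. We put $\operatorname{sgn}(t)=1$ for $t\ge0$ and $\operatorname{sgn}(t)=-1$ for $t<0$. The function $\operatorname{sgn}_0(t)=(\operatorname{sgn}(t)-\operatorname{sgn}(-t))/2$ differs from it only by vanishing at zero.

For a finite $X\subset\mathbb R^d$, let $P_d(X)$ be the dictionary of *signum perceptrons* $x\mapsto\operatorname{sgn}(v\cdot x+b)$ on $X$. The *variation* of $f:X\to\mathbb R$ is the norm
$$\|f\|_{P_d(X)}=\min\Big\{\sum_i|w_i|\ :\ f=\sum_i w_ig_i,\ g_i\in P_d(X)\Big\}.$$

A *square domain* is a set $X=\{x_1,\dots,x_n\}\times\{y_1,\dots,y_n\}\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$. An $n\times n$ matrix $H$ induces on it the function $f_H(x_i,y_j)=H_{i,j}$. The matrix is *Hadamard* if its entries are $\pm1$ and $HH^T=nI$.

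We need the bound from [12] only up to a constant factor. The following form, proved by the same method, also records the role of input weights.

**Proposition 1** (after [12, Theorem 5]) *Let $H$ be a Hadamard matrix of order $n$, and let $f_H(x,y)=\sum_i w_i\operatorname{sgn}(a_i\cdot x+a_i'\cdot y+b_i)$ on a square domain $X$. If each $a_i'\cdot y$ takes at most $m$ values on $X$, then $\sum_i|w_i|\ge\sqrt n/(2\log m+3)$. In particular,*
$$\|f_H\|_{P_d(X)}\ge\frac{\sqrt n}{2\log n+3}.$$

Our matrices have the form $H_{x,y}=h(x+y)$ with $x,y\in\mathbb F_2^k$. Write $\chi_v(z)=(-1)^{v\cdot z}$ and $\hat h(v)=\sum_z h(z)\chi_v(z)$. A function $h:\mathbb F_2^k\to\{-1,1\}$ is *bent* if $|\hat h(v)|=2^{k/2}$ for all $v$. The symmetric matrix $h(x+y)$ has eigenvalues $\hat h(v)$, so it is Hadamard when $h$ is bent.

Let $\Lambda$ be a set of linear forms on $\mathbb F_2^k$ that contains the $k$ coordinate forms. Put
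$$\phi(x)=(\lambda(x))_{\lambda\in\Lambda}\in\{0,1\}^\Lambda\subset\mathbb R^\Lambda,\qquad X_\Lambda=\phi(\mathbb F_2^k)\times\phi(\mathbb F_2^k).$$
Then $X_\Lambda$ is a square domain of dimension $2|\Lambda|$. For $h:\mathbb F_2^k\to\mathbb R$, we denote by $\|h\|_\Lambda$ the variation of the function $(\phi(x),\phi(y))\mapsto h(x+y)$ on $X_\Lambda$. When $\Lambda$ consists of the coordinate forms only, $X_\Lambda$ is the cube $\{0,1\}^{2k}$ and we write $\|h\|_\square$. Neither enlarging $\Lambda$ nor adding variables on which $h$ does not depend increases the norm.

## 3 Functions with bounded variation with respect to perceptrons

Shifts and restrictions by prescribed values of forms from $\Lambda$ do not increase variation. Multiplication by a character increases it moderately.

**Lemma 1** *Let $h:\mathbb F_2^k\to\mathbb R$ and $v\in\mathbb F_2^k$. Then:*

(i) $\|h(\cdot+v)\|_\Lambda=\|h\|_\Lambda$;

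(ii) $\|\mathbf 1_Eh\|_\Lambda\le\|h\|_\Lambda$ *whenever $E\subset\mathbb F_2^k$ is defined by prescribing the values of some forms from $\Lambda$;*

(iii) $\|\chi_vh\|_\Lambda\le2\sqrt k\,\|h\|_\Lambda$.

Given sets $S_1\subset\dots\subset S_L\subset\{1,\dots,M\}$ and numbers $\sigma_1,\dots,\sigma_L\in[-1,1]$, define on $\mathbb F_2^M\times\mathbb F_2^L$ the function
$$T(z',z'')=\sum_{l=1}^L\sigma_l\,[z''=e_l]\,[z'_j=0\text{ for all }j\in S_l], \tag{1}$$
where $e_l$ is the $l$-th unit vector. We call $T$ a *nested test*. For $(z',z'')=x+y$, the last $L$ coordinates form an address. It selects one of $L$ nested sets on which $x$ and $y$ are tested for equality.

The triangle inequality gives $\|T\|_\square\le L$. However, a perceptron comparing two words lexicographically performs all these tests together.

**Lemma 2** *Every nested test satisfies $\|T\|_\square\le36$.*

This saving of a factor of order $L$ is the source of the logarithm. To use it, we must assemble a whole Hadamard matrix from nested tests with $L$ proportional to the number of variables.

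## 4 Partitions generated by chains of subcubes

A *subcube* of $\mathbb F_2^M$ is a set $Q=\{\xi:\xi_j=u_j\text{ for all }j\notin S\}$. The coordinates in $S$ are called *free*. Let $\mu_Q=2^M\mathbf 1_Q/|Q|$, so that $\mu_Q$ has mean 1. A *chain sequence* is a sequence of functions
$$(\sigma_1\mu_{Q_1},\dots,\sigma_L\mu_{Q_L}),\qquad Q_1\subset\dots\subset Q_L,\quad|\sigma_l|\le1,$$
where the $Q_l$ are subcubes. Such sequences appear in Fourier transforms of nested tests. We denote by $\|(F_1,\dots,F_L)\|_{\rm ch}$ the least $l_1$-norm of the coefficients in a representation of $(F_1,\dots,F_L)$ as a linear combination of chain sequences.

For a partition $A_1,\dots,A_L$ of the cube, taking means shows that $\|(\mathbf 1_{A_1},\dots,\mathbf 1_{A_L})\|_{\rm ch}\ge1/L$. We need a partition attaining this order with $M=O(L)$. Informally, a random growing subcube should be concentrated first on $A_1$, then on $A_2$, and so on, covering each part evenly. The next lemma does this for two parts. It resembles the construction of a Nikodym set: a typical point lies on a subcube almost all of which is in a prescribed set.

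**Lemma 3** *For every $\varepsilon\in(0,1)$, there exist $M\le C\varepsilon^{-5}$, disjoint sets $B_1,B_2\subset\mathbb F_2^M$ whose union has density at least $1-\varepsilon$, and a finitely valued random tuple $(u,R_1,R_2,\tau_1,\tau_2)$ with the following properties. The point $u$ is uniformly distributed in $\mathbb F_2^M$, the sets $R_i$ are subcubes with $u\in R_1\subset R_2$, and*
$$|\tau_i|\le1+\varepsilon,\qquad\mathbb E\,(\tau_i\mu_{R_i})=2\cdot\mathbf 1_{B_i}\qquad(i=1,2).$$

We place one such cube at each inner node of a binary tree and read $B_1,B_2$ as pointers to the two children. The subcube at a node grows from $\{u\}$ through $R_1$ and $R_2$ to the whole cube. The first and last stages both average to the constant 1, so a node has no effect on the leaves outside its subtree. Errors therefore accumulate only along one branch. Accuracy of order $j^{-2}$ suffices at height $j$, and since high nodes are few, the total dimension is linear in the number of leaves.

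**Proposition 2** *There is a constant $C_0$ such that for every integer $m\ge0$, there exist $M,L$ with $M+L\le C_02^m$ and a partition $A_1,\dots,A_L$ of $\mathbb F_2^M$ satisfying*
$$\|(\mathbf 1_{A_1},\dots,\mathbf 1_{A_L})\|_{\rm ch}\le4\cdot2^{-m}.$$

## 5 Hadamard matrices with small variation on Boolean cubes

Given such a partition, let $N=M+L$ and define $D:\mathbb F_2^N=\mathbb F_2^M\times\mathbb F_2^L\to\{-1,1\}$ by
$$D(\xi,\eta)=(-1)^{\eta_l}\quad\text{for }\xi\in A_l. \tag{2}$$
The associated Maiorana–McFarland function of $k=2N$ variables is
$$h(\alpha,\omega)=(-1)^{\alpha\cdot\omega}D(\omega),\qquad\alpha,\omega\in\mathbb F_2^N. \tag{3}$$
Proposition 2 expresses $h$ through shifted nested tests multiplied by characters. Lemma 2 then gives the following decomposition.

**Proposition 3** *For every sufficiently large even $k$, there exist a bent function $h$ on $\mathbb F_2^k$ and a finite decomposition*
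$$h=\sum_i\chi_{v_i}G_i\qquad\text{with}\qquad\sum_i\|G_i\|_\square\le C\,\frac{2^{k/2}}{k}.$$

Applying Lemma 1(iii) to each term, we obtain our first theorem.

**Theorem 1** *For every sufficiently large even $k$, there exists a Hadamard matrix $H$ of order $2^k$ whose induced function on $\{0,1\}^k\times\{0,1\}^k$ satisfies*
$$\|f_H\|_{P_{2k}(\{0,1\}^{2k})}\le C\,\frac{2^{k/2}}{\sqrt k}.$$

## 6 Tightness of the lower bound

Only the cost of the characters separates Theorem 1 from the lower bound. We remove this cost by enlarging the matrix and adding redundant coordinates to its domain.

Let $q=2^b$ with $b\ge2$. Put $\psi(a)=(-1)^{\operatorname{Tr}a}$, where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace, and adopt the convention $s/0=0$. Fix an injective $\mathbb F_2$-affine map $\iota:\mathbb F_2^{b-1}\to\mathbb F_q$ whose image does not contain 0. Define
$$\beta(z,s,t)=\psi\big(\iota(z)\,s/t\big),\qquad z\in\mathbb F_2^{b-1},\quad s,t\in\mathbb F_q.$$
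For each fixed $z$, this is one of Dillon's bent functions. Whenever coordinates are needed, we identify $\mathbb F_q$ with $\mathbb F_2^b$.

**Lemma 4** (i) *For all $z\in\mathbb F_2^{b-1}$ and $s',t'\in\mathbb F_q$,*
$$\sum_{s,t}\beta(z,s,t)\,\psi(s's+t't)=q\,\psi\big(\iota(z)\,t'/s'\big).$$

(ii) *There is a set $\Lambda_0$, consisting of the coordinates of $(z,s,t)$ and at most $bq^2+q$ further linear forms, with the following property. For every $v\in\mathbb F_2^{b-1}$, the function $\chi_v(z)\beta(z,s,t)$ is a linear combination of indicators of sets defined by prescribing values of forms from $\Lambda_0$, and the coefficients have $l_1$-norm at most $q+4$.*

Attaching $\beta$ to a block of $b-1$ variables multiplies the square root of the order of the matrix by $q$. It absorbs any character on that block at the price $q+4$. When $q$ is at least the number of blocks, the product of the ratios $(q+4)/q$ stays bounded. This leads to our main theorem.

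**Theorem 2** *For every sufficiently large even $k$ and $n=2^k$, there exist a Hadamard matrix $H$ of order $n$ and a square domain $X\subset\{0,1\}^d$ with $d\le Ck^3$ such that*
$$\frac{\sqrt n}{2\log n+3}\le\|f_H\|_{P_d(X)}\le C\,\frac{\sqrt n}{\log n}.$$

A Kronecker product with a Hadamard matrix of order 2 extends both theorems to odd $k$.

**Corollary 1** *Theorems 1 and 2 hold for all sufficiently large $k$. In particular, for $n=2^k$, the least variation of $f_H$ over all Hadamard matrices $H$ of order $n$ and all square domains in all dimensions is $\Theta(\sqrt n/\log n)$.*

The estimate of correlations behind the lower bound is therefore also tight, and no reweighting of the domain improves it.

**Corollary 2** *Let $H$ and $X$ be as in Theorem 2. For every probability distribution $\nu$ on $X$, there exists $g\in P_d(X)$ with $|\mathbb E_\nu f_Hg|\ge c\log n/\sqrt n$. Moreover, the columns of $H$ can be ordered so that*
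$$\frac1n\sum_{i=1}^n\max_{j\le n}\Big|\sum_{l\le j}H_{i,l}\Big|\ge c\sqrt n\,\log n.$$

## 7 Discussion

We have determined the order of the best lower bound on variation that holds for all Hadamard matrices of order $n=2^k$ on all square domains. It is the bound of [12], including its logarithm. Any asymptotic improvement must use further properties of the matrix or of the domain. Restricting attention to Boolean inputs of dimension $O(\log^3n)$ is not enough.

The saving is an effect of large input weights. By Proposition 1, a network attaining the bound of Theorem 2 must contain a unit whose linear form takes $n^{\Omega(1)}$ values. With integer input weights polynomial in $d$, the same function requires output weights of $l_1$-norm $\Omega(\sqrt n/\log\log n)$.

Our results concern output weights, and we have not tried to minimize the number of units. We make no claim about the Sylvester–Hadamard matrix or about rearrangements of the Walsh system. On the cube $\{0,1\}^k\times\{0,1\}^k$, the least variation of a Hadamard matrix lies between $c\,2^{k/2}/k$ and $C\,2^{k/2}/\sqrt k$. Its exact order is open, as is the least dimension in which Theorem 2 holds.

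## Appendix

*Proof of Proposition 1* Let $g=\operatorname{sgn}(a\cdot x+a'\cdot y+b)$ be one of the units. Group the columns into at most $m$ classes by the value of $a'\cdot y$, in decreasing order. In each row, $g=1$ exactly on an initial segment of classes. The binary expansion of its length splits this segment into dyadic intervals, at most one of each length $2^j$, $0\le j\le\log m$.

For fixed $j$, group the rows by the interval of length $2^j$ that they use. This gives rectangles $I_t\times J_t$ with pairwise disjoint row sets $I_t$ and pairwise disjoint column sets $J_t$. As $H$ has operator norm $\sqrt n$, the sum of its entries in $I_t\times J_t$ has absolute value at most $\sqrt{n|I_t||J_t|}$ (Lindsey's lemma). By the Cauchy–Schwarz inequality, these bounds add up to at most $n^{3/2}$.

Since $g=2[g=1]-1$ and $|\sum_Xf_H|\le n^{3/2}$, we get $|\sum_X f_Hg|\le(2\log m+3)n^{3/2}$. Hence
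$$n^2=\sum_Xf_H^2\le(2\log m+3)\,n^{3/2}\sum_i|w_i|.$$
One can always take $m=n$. □

*Proof of Lemma 1* Let $A,B$ be real affine functions, with $A$ integer-valued on a finite set $X$. For $K>\max_X|B|$, we have on $X$
$$[A=0]\operatorname{sgn}(B)=\tfrac12\operatorname{sgn}(B+KA)+\tfrac12\operatorname{sgn}(B-KA).$$
Therefore, for every $f$,
$$\big\|[A=0]\,f\big\|_{P_d(X)}\le\|f\|_{P_d(X)}. \tag{4}$$

(i) The vector $\phi(x+v)$ is obtained from $\phi(x)$ by applying $t\mapsto1-t$ in the coordinates $\lambda$ with $\lambda(v)=1$. This affine involution preserves the domain and the dictionary.

(ii) The condition $\lambda(x+y)=0$ is equivalent to the real equation $\phi(x)_\lambda-\phi(y)_\lambda=0$. The condition $\lambda(x+y)=1$ is equivalent to $\phi(x)_\lambda+\phi(y)_\lambda-1=0$. So $x+y\in E$ is a system of real affine equations $A_j=0$ with $A_j\in\{-1,0,1\}$ on $X_\Lambda$. It is equivalent to the single equation $\sum_j2^jA_j=0$, and (4) applies.

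(iii) Let $v\ne0$ have $m$ nonzero coordinates. Let $\zeta\in\{0,1\}^{2m}$ list the bits $x_j,y_j$ with $v_j=1$. Exactly $\binom{2m}m$ words $p$ are at Hamming distance $m$ from $\zeta$, and the Hamming weight of each satisfies $|p|+m\equiv|\zeta|\pmod2$. Thus,
$$\chi_v(x+y)=\binom{2m}{m}^{-1}\sum_{p\in\{0,1\}^{2m}}(-1)^{|p|+m}\,[\operatorname{dist}(\zeta,p)=m].$$
For fixed $p$, the distance is an integer-valued affine function of $\zeta$. The claim follows from (4) and $4^m/\binom{2m}m\le2\sqrt m$. □

*Proof of Lemma 2* Consider the Fejér distribution on $\mathbb Z$,
$$p(0)=\frac18,\qquad p(m)=\frac{8\sin^2(\pi m/8)}{\pi^2m^2}\quad(m\ne0).$$
It is even, and $\sum_mp(m)e^{im\theta}=\max(0,1-4|\theta|/\pi)$ for $|\theta|\le\pi$. Let $g(m)=p(m)\sin(\pi m/2)$. Then $g$ is odd and $\sum_m|g(m)|\le1$. The Fourier series of $g$ is a combination of the translates of that of $p$ by $\pm\pi/2$, so it vanishes for $|\theta|\le\pi/4$. Hence $g*p=0$. Also,
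$$\gamma:=\sum_mp(m)|g(m)|\ge2p(1)^2>\tfrac1{36}.$$

Order the $M+L$ coordinates as follows: $S_1$, the first address coordinate, $S_2\setminus S_1$, the second address coordinate, and so on. The coordinates of $z'$ outside $S_L$ come last. Let $\delta_j\in\{-1,0,1\}$ be the real difference of the $j$-th coordinates of $x$ and $y$ in this order.

Choose random variables independently for different $j$. If $j$ is not an address coordinate, let $w_j=0$ and let $\rho_j$ be a uniform sign. If $j$ is the $l$-th address coordinate, let $w_j$ have distribution $p$, and let $\rho_j\in\{-1,1\}$ satisfy $\mathbb E(\rho_j\mid w_j)=\sigma_l\operatorname{sgn}_0(g(w_j))$. Put
$$W=\sum_jw_j\delta_j,\qquad B=\sum_j2^{-j}\rho_j\delta_j.$$
We claim that
$$\mathbb E\big(g(W)\operatorname{sgn}_0(B)\big)=\gamma\,T(x+y). \tag{5}$$
For $x=y$, both sides vanish. Otherwise, let $j$ be the first index with $\delta_j\ne0$, so that $\operatorname{sgn}_0(B)=\rho_j\delta_j$. There are three cases.

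- If $j$ is not an address coordinate, then $T(x+y)=0$. Averaging over $\rho_j$ shows that the left side vanishes too.
- If $j$ is an address coordinate and $\delta_{j'}\ne0$ for another address coordinate $j'$, then $T(x+y)=0$. Averaging $g(W)$ over $w_{j'}$ gives a value of $g*p$, which is zero.
- If $j$ is the $l$-th address coordinate and the only one at which $x$ and $y$ differ, then $T(x+y)=\sigma_l$. As $g$ is odd, the left side equals $\mathbb E(g(w_j)\rho_j)=\gamma\sigma_l$.

This proves (5). For fixed values of the random variables, the function
$$g(W)\operatorname{sgn}_0(B)=\sum_mg(m)\,[W=m]\operatorname{sgn}_0(B)$$
has variation at most 1 by (4). The unit ball of the norm is closed and convex, so $\|T\|_\square\le1/\gamma<36$. □

*Proof of Lemma 3* Let $q\ge4$ be a power of two, and divide $M=q^4\log q$ coordinates into $q^4$ blocks of $\log q$ bits. Let $Z(\xi)$ be the number of blocks of $\xi$ that are entirely zero. For uniform $\xi$, it has the binomial distribution $\pi$ with parameters $q^4$ and $1/q$. Its mean is $q^3$ and its variance is at most $q^3$. Moreover,
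$$\frac{\pi(t+1)}{\pi(t)}=\frac{q^4-t}{(t+1)(q-1)}=1+O(1/q)\qquad\text{for }|t-q^3|\le q^2+2. \tag{6}$$
Let $J$ be the set of even integers $j$ with $|j-q^3|\le q^2$, and put
$$B_1=\{\xi:Z(\xi)\in J\},\qquad B_2=\{\xi:Z(\xi)+1\in J\}.$$
These sets are disjoint, and their union contains all $\xi$ with $|Z(\xi)-q^3|\le q^2$. By Chebyshev's inequality, it has density at least $1-1/q$.

*An approximate solution.* Call an integer *good* if it belongs to $\{j,j+1\}$ for some $j\in J$; this $j$ is unique. Draw $u$ uniformly. If $Z(u)$ is good, obtain $R_1$ from $\{u\}$ by freeing $Z(u)-j\in\{0,1\}$ uniformly chosen zero blocks of $u$. Obtain $R_2$ from $R_1$ by freeing one more block, chosen uniformly among the remaining zero blocks. If $Z(u)$ is not good, let $R_1=R_2=\{u\}$. Put
$$F_i=\mathbb E\big([Z(u)\text{ good}]\,\mu_{R_i}\big).$$

Let $\xi_i$ be a uniform point of $R_i$, so that $F_i(\xi)=2^M\Pr(Z(u)\text{ good},\ \xi_i=\xi)$. The law of $(u,\xi_i)$ is invariant under permutations of the blocks and under permutations of the nonzero values within any block. These maps act transitively on each level set of $Z$. So for $t=Z(\xi)$,
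$$F_i(\xi)=\sum_{t_0\text{ good}}\frac{\pi(t_0)}{\pi(t)}\,\Pr\big(Z(\xi_i)=t\mid Z(u)=t_0\big).$$

At most two blocks are freed, so only terms with $t\le t_0\le t+2$ contribute. For them, $\pi(t_0)/\pi(t)=1+O(1/q)$ by (6). Given $t_0\in\{j,j+1\}$, all freed blocks are nonzero in $\xi_i$ with probability at least $1-2/q$, and then $Z(\xi_i)$ equals the *target* $j+1-i$. The number $t$ is the target of exactly two good values $t_0$ if $\xi\in B_i$, and of none otherwise. Hence, for an absolute constant $C_1\ge4$,
$$\max_\xi|F_i(\xi)-2\cdot\mathbf 1_{B_i}(\xi)|\le C_1/q.$$
Let $q$ be the least power of two with $C_1/q\le\varepsilon$. Then $M\le q^5\le(2C_1/\varepsilon)^5$ and $1/q\le\varepsilon$.

*Correction.* With probability $1/(1+\varepsilon)$, use the above procedure and set $\tau_i=(1+\varepsilon)[Z(u)\text{ good}]$. With probability $\varepsilon/(1+\varepsilon)$, draw $u$ uniformly and set
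$$R_1=R_2=\{u\},\qquad\tau_i=\frac{1+\varepsilon}{\varepsilon}\,\big(2\cdot\mathbf 1_{B_i}(u)-F_i(u)\big).$$
In both cases, $u$ is uniform and $|\tau_i|\le1+\varepsilon$. Since $\mathbb E(\Phi(u)\mu_{\{u\}})=\Phi$ for every function $\Phi$, we get
$$\mathbb E(\tau_i\mu_{R_i})=F_i+(2\cdot\mathbf 1_{B_i}-F_i)=2\cdot\mathbf 1_{B_i}.\qquad\square$$

*Proof of Proposition 2* We use induction on $m$. For $m=0$, take $M=0$ and $L=1$. Let $m\ge1$.

*Covering three quarters of a cube.* Take a complete binary tree with leaves $1,\dots,2^m$, numbered from left to right. To each inner node $\nu$ of height $j\in\{1,\dots,m\}$, assign its own cube, sets $B_{\nu,i}$, and random tuple $(u_\nu,R_{\nu,1},R_{\nu,2},\tau_{\nu,1},\tau_{\nu,2})$ from Lemma 3 with $\varepsilon_j=1/(8j^2)$. The tuples are independent. Note that $\sum_j\varepsilon_j<1/4$. The product of these cubes is $\mathbb F_2^{M'}$ with
$$M'\le\sum_{j=1}^m2^{m-j}\,C(8j^2)^5=O(2^m).$$

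For an ancestor $\nu$ of a leaf $l$, let $i(\nu,l)$ be 1 or 2 according to whether $l$ lies in the left or the right subtree of $\nu$. Define
$$A'_l=\{\xi\in\mathbb F_2^{M'}:\ \xi_\nu\in B_{\nu,i(\nu,l)}\text{ for every ancestor }\nu\text{ of }l\}.$$
Two different leaves impose incompatible conditions at their lowest common ancestor, so these sets are disjoint. For uniform $\xi$, descend from the root by following the pointers. Each step inspects a new component $\xi_\nu$, and the step at height $j$ fails with probability at most $\varepsilon_j$. Thus, the complement $U$ of $\bigcup_lA'_l$ has density at most $1/4$.

Define $Q_l=\prod_\nu Q_{\nu,l}$, where
$$Q_{\nu,l}=\begin{cases}\{u_\nu\}&\text{if $l$ precedes all leaves below $\nu$,}\\ R_{\nu,i(\nu,l)}&\text{if $l$ is below $\nu$,}\\ \text{the whole cube of }\nu&\text{if $l$ follows all leaves below $\nu$.}\end{cases}$$
Then $Q_1\subset\dots\subset Q_{2^m}$. Let $\tau_l$ be the product of $\tau_{\nu,i(\nu,l)}$ over the $m$ ancestors of $l$. It satisfies $|\tau_l|\le e^{1/4}<2$.

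By independence, $\mathbb E(\tau_l\mu_{Q_l})$ is a product over the nodes. A node that is not an ancestor of $l$ contributes 1, because $u_\nu$ is uniform. An ancestor contributes $2\cdot\mathbf 1_{B_{\nu,i(\nu,l)}}(\xi_\nu)$. Therefore $\mathbb E(\tau_l\mu_{Q_l})=2^m\mathbf 1_{A'_l}$ for all $l$. As $(\tfrac12\tau_l\mu_{Q_l})_l$ is a chain sequence,
$$\|(\mathbf 1_{A'_l})_l\|_{\rm ch}\le2\cdot2^{-m}. \tag{7}$$

*Covering the rest.* Let $(A''_l)$ be the partition of $\mathbb F_2^{M''}$ constructed for $m-1$. Partition $\mathbb F_2^{M'}\times\mathbb F_2^{M''}$ into the sets $A'_l\times\mathbb F_2^{M''}$, followed by the sets $U\times A''_l$. A chain sequence remains a chain sequence when zero terms are added at either end. So the norm of the whole sequence of indicators is at most the sum of the norms of the two groups.

The first group has norm at most $2\cdot2^{-m}$, by (7) and the chains $Q_l\times\mathbb F_2^{M''}$. For the second group, write $\mathbf 1_U=2^{-M'}\sum_{v\in U}\mu_{\{v\}}$ and use chains of the form $\{v\}\times Q''_l$. Its norm is at most $\tfrac14\cdot4\cdot2^{-(m-1)}=2\cdot2^{-m}$. The total is at most $4\cdot2^{-m}$.

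Finally, the step from $m-1$ to $m$ increases $M+L$ by $M'+2^m=O(2^m)$. Summing over the steps gives $M+L\le C_02^m$. □

*Proof of Proposition 3* Let $k=2N$ with $N\ge C_0$, and let $m$ be the largest integer with $C_02^m\le N$. Then $2^{-m}<2C_0/N$. Take the partition from Proposition 2. By adding coordinates that are free in all subcubes, we may assume that $M+L=N$. Define $D$ and $h$ by (2) and (3). Summing first over $\alpha$ gives
$$\hat h(\alpha',\omega')=2^N(-1)^{\alpha'\cdot\omega'}D(\alpha'),$$
so $h$ is bent.

Write $\mathbf 1_{A_l}=\sum_t\kappa_t\sigma_{t,l}\mu_{Q_{t,l}}$ for all $l$, where $t$ indexes chain sequences and $\sum_t|\kappa_t|\le4\cdot2^{-m}$. Choose $u_t\in Q_{t,1}$, and let $S_{t,l}$ be the set of free coordinates of $Q_{t,l}$. These sets increase with $l$. Let $T_t$ be the nested test (1) with sets $S_{t,l}$ and coefficients $\sigma_{t,l}$. The Fourier transform of $\chi_{(u_t,0)}T_t$ at $(\xi,\eta)$ equals
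$$\sum_l\sigma_{t,l}(-1)^{\eta_l}\,2^{M-|S_{t,l}|}\,[\xi=u_t\text{ outside }S_{t,l}]=\sum_l\sigma_{t,l}(-1)^{\eta_l}\mu_{Q_{t,l}}(\xi).$$
Hence $K=\sum_t\kappa_t\chi_{(u_t,0)}T_t$ satisfies $\hat K(\xi,\eta)=\sum_l(-1)^{\eta_l}\mathbf 1_{A_l}(\xi)=D(\xi,\eta)$. Consequently,
$$h(\alpha,\omega)=\sum_{a\in\mathbb F_2^N}(-1)^{a\cdot\omega}K(\alpha+a)=\sum_{a,t}\chi_{(u_t,0)}(\alpha)\,\chi_a(\omega)\,G_{a,t}(\alpha),$$
where $G_{a,t}(\alpha)=\kappa_t\,\chi_{(u_t,0)}(a)\,T_t(\alpha+a)$. By Lemmas 1(i) and 2, $\|G_{a,t}\|_\square\le36|\kappa_t|$. So
$$\sum_{a,t}\|G_{a,t}\|_\square\le144\cdot2^{N-m}\le576\,C_0\,\frac{2^{k/2}}{k}.\qquad\square$$

*Proof of Lemma 4* Write $a=\iota(z)$, so that $a\ne0$.

(i) The terms with $t=0$ contribute $q\,[s'=0]$. For $t\ne0$, the sum over $s$ equals $q\,[a/t=s']\,\psi(t't)$. Together, these terms contribute $q\,[s'\ne0]\,\psi(at'/s')$. The claim follows from the convention $t'/0=0$.

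(ii) The linear part of $\iota$ is injective, and every linear form on $\mathbb F_q$ is $a\mapsto\operatorname{Tr}(ua)$ for some $u$. So there is $u\in\mathbb F_q$ with $\chi_v(z)=\pm\psi(ua)$, the sign being independent of $z$. Thus $\chi_v\beta=\pm\psi(a(u+s/t))$. We claim that
$$\psi\big(a(u+s/t)\big)=\sum_{e\in\mathbb F_q}\big[(ea+s+ut)^2=et\big]-1+2\,[t=0,\ \operatorname{Tr}(ua)=0]-[t=0]. \tag{8}$$

For $t\ne0$, the substitution $e=tw/a^2$ turns the equation in the sum into
$$w^2+w=\big(a(u+s/t)\big)^2.$$
An equation $w^2+w=w_0$ has $1+\psi(w_0)$ solutions in $\mathbb F_q$, and the trace is invariant under squaring. This gives (8) for $t\ne0$. For $t=0$, the equation has the single solution $e=s/a$, and the right side of (8) equals $2[\operatorname{Tr}(ua)=0]-1=\psi(ua)$, as required.

The coefficients in (8) have $l_1$-norm $q+4$. Squaring is $\mathbb F_2$-linear, so for fixed $(e,u)$ the map $(z,s,t)\mapsto(e\iota(z)+s+ut)^2+et$ is $\mathbb F_2$-affine. Its zero set is defined by prescribing the values of $b$ linear forms. The condition $\operatorname{Tr}(u\iota(z))=0$ needs one form for each $u$, and $t=0$ needs only coordinates. Let $\Lambda_0$ consist of all these forms and the coordinates. □

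*Proof of Theorem 2* Put
$$b=\lceil\log k\rceil,\qquad q=2^b,\qquad r=\Big\lceil\frac{k}{3b-1}\Big\rceil,\qquad k_0=k-2rb.$$
Then $r\le k\le q<2k$, the number $k_0$ is even, and $k_0\le r(b-1)$. As $k_0/k\to1/3$, we may assume that $k_0\ge k/4$. Let $h_0=\sum_i\chi_{v_i}G_i$ be the bent function on $\mathbb F_2^{k_0}$ from Proposition 3.

Split $z\in\mathbb F_2^{k_0}$ into $r$ blocks $z_1,\dots,z_r$ of at most $b-1$ bits. Regard each block as an element of $\mathbb F_2^{b-1}$ by appending zeros. On $\mathbb F_2^{k_0}\times\mathbb F_q^r\times\mathbb F_q^r\cong\mathbb F_2^k$, define
$$h(z,s,t)=h_0(z)\prod_{j=1}^r\beta(z_j,s_j,t_j).$$

To compute a Fourier coefficient of $h$, sum first over all $s_j,t_j$. By Lemma 4(i), this produces the factor $q^r\prod_j\psi(\iota(z_j)t_j'/s_j')$, which is $\pm q^r$ times a character of $z$. As $h_0$ is bent, the coefficient has absolute value $q^r2^{k_0/2}=2^{k/2}$. Hence $H_{x,y}=h(x+y)$ is a Hadamard matrix of order $n$.

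Let $\Lambda$ consist of the forms from $\Lambda_0$ applied to each triple $(z_j,s_j,t_j)$. It contains all $k$ coordinate forms. Since $rb\le k/2$ and $q<2k$,
$$|\Lambda|=O(k+rbq^2)=O(k^3).$$
Take $X=X_\Lambda$ and $d=2|\Lambda|$.

Each character $\chi_{v_i}$ factors over the blocks. Multiplying the expansions from Lemma 4(ii), we write $\chi_{v_i}(z)\prod_j\beta(z_j,s_j,t_j)$ as a combination of indicators of sets defined by values of forms from $\Lambda$. Its coefficients have $l_1$-norm at most $(q+4)^r\le e^4q^r$. By Lemma 1(ii),
$$\|f_H\|_{P_d(X)}=\|h\|_\Lambda\le e^4q^r\sum_i\|G_i\|_\square\le e^4C\,\frac{q^r2^{k_0/2}}{k_0}\le4e^4C\,\frac{2^{k/2}}k.$$
The lower bound is Proposition 1. □

*Proof of Corollary 1* Let $k$ be odd, and let $H$ be given by either theorem for $k-1$. Add one Boolean coordinate to each factor of its domain, and denote them by $x_0$ and $y_0$. The Hadamard matrix $H\otimes\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ induces the function $(1-2[x_0+y_0=2])f_H$, where the sum is real. By (4), its variation is at most three times that of $f_H$. Proposition 1 supplies the lower bound for every Hadamard matrix and every square domain. □

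*Proof of Corollary 2* Let $f_H=\sum_iw_ig_i$ with $\sum_i|w_i|\le C\sqrt n/\log n$. The first claim follows from $1=\mathbb E_\nu f_H^2=\sum_iw_i\,\mathbb E_\nu f_Hg_i$.

For uniform $\nu$, we obtain $g=\operatorname{sgn}(a\cdot x+a'\cdot y+b)$ with $|\sum_Xf_Hg|\ge C^{-1}n^{3/2}\log n$. Order the columns by increasing $a'\cdot y$. Each row of $g$ then consists of $-1$'s followed by $+1$'s, so the contribution of row $i$ to $\sum_Xf_Hg$ is $\sum_{l\le n}H_{i,l}-2\sum_{l\le j}H_{i,l}$ for some $j$. Its absolute value is at most $3\max_j|\sum_{l\le j}H_{i,l}|$. Summing over the rows proves the second claim. □
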